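# Sharp smoothness exponents for volumes swept by smooth bodies, and the size of their adaptive approximations

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how much smoothness survives when a one-parameter family of functions is replaced by its minimum, as happens when a body sweeps a volume. Suppose that the family is of class $\mathcal C^a$ in space and $\mathcal C^b$ in time, with $a,b>2$, and let $\sigma=ab/(a+b-2)$. In every dimension, the minimum has Taylor expansions of all orders below $\sigma$ almost everywhere, and no order above $\sigma$ can be guaranteed. We also find the critical Besov smoothness in every $L^r$. For $2<b\le a$ and bodies with a nondegenerate boundary, we deduce the exact worst-case exponent of the number of boxes needed to approximate a swept volume in measure, with local approximations of bounded algebraic complexity.

**Index Terms—** swept volume, adaptive approximation, lower envelope, Besov regularity.

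## I. INTRODUCING THE PROBLEM

Consider a moving body that occupies the set $\{\phi(\cdot,t)\le0\}\subset\mathbb R^m$ at time $t\in[0,1]$. Whether it hits a point $x$ of the box $B_0=[0,1]^m$ is decided by the sign of

$$C(x)=\min_{0\le t\le 1}\phi(x,t).$$

Perrin, Stasse, Lamiraux and Yoshida [8] approximate such signs offline. They halve $B_0$ recursively, along each coordinate in turn, and store a local approximation in each leaf-box. They prove convergence without a rate, and expect good local approximations to speed it up. We ask how much can be gained in this way for swept volumes.

For a body at rest with a $\mathcal C^a$ boundary, polynomial approximations reach an error of measure $\varepsilon$ with $O(\varepsilon^{-(m-1)/a})$ leaves (see for example [4]). The frontier of a swept volume is less regular. It is made of graphs of *envelopes* $F(x)=\min_t g(x,t)$ in $n=m-1$ variables, which may have infinitely many creases.

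An envelope is semiconcave, so it is twice differentiable almost everywhere by Alexandrov's theorem [1]. Kiselman [7] showed that eliminating a variable can destroy classical smoothness even for convex bodies. Yomdin [11], [12] showed that envelopes of smooth families are nevertheless well approximated by semialgebraic functions. For $n=1$, his method and the Davenport–Schinzel bounds [9] give about $\eta^{-1/a-1/b}$ pieces at accuracy $\eta$, when $g$ is $\mathcal C^a$ in $x$ and $\mathcal C^b$ in $t$. This amounts to a smoothness of order $ab/(a+b)$, which does not exceed 2 when $a=b\le4$.

We prove that for all $a,b>2$, and in every dimension, the true order $\sigma$ is given by

$$1-\frac2\sigma=\Big(1-\frac2a\Big)\Big(1-\frac2b\Big).$$

The precise statement (Theorem VI.1) uses $L^r$ norms with $r<1$, as does the regularity theory of DeVore and Lucier for conservation laws [6].

For $2<b\le a$ and a nondegenerate boundary, it follows that the worst-case number of leaves is $\varepsilon^{-\gamma}$, up to an arbitrarily small loss in the exponent (Theorem VII.1), where

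$$\gamma=\max\Big\{\frac{m-1}{\sigma},\ \frac{m-2}{2}+\frac1{2b-2}\Big\}. \tag{1}$$

For example, a $\mathcal C^4$ body with a $\mathcal C^4$ motion in $\mathbb R^3$ gives $\sigma=8/3$ and $\gamma=3/4$. A body at rest would give $1/2$, while affine local approximations give $1$ already for a ball.

These results count leaves, not evaluations of $C$. They concern one time parameter and smooth bodies, so polyhedra such as the cube used as an example in [8] are not covered.

The proof rests on three principles:

1) Following Yomdin, a short part of the motion, seen in a small box, is semialgebraic up to a small error.
2) Two parts of the motion that reach the envelope in the same sub-boxes differ very little on most of those sub-boxes.
3) The minimum of any number of such parts is one semialgebraic function plus one small semiconcave function. Its cost does not depend on the number of parts.

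The next four sections give the definitions and constructions. The theorems are stated and proved in Sections VI and VII.

## II. HOW TO MEASURE SMOOTHNESS

Fix $n\ge1$ and real numbers $a,b>2$, and put

$$\sigma=\frac{ab}{a+b-2},\qquad p=\frac{a+b-2}{b(a-1)}.$$

Then $2<\sigma<\min(a,b)$, $p<1$, and $\sigma p=a/(a-1)$.

The $\mathcal C^a$ norm controls the derivatives up to order $k=\lceil a\rceil-1$, and the Hölder seminorm of exponent $a-k$ of those of order $k$. Let $\mathcal G$ be the set of functions $g:\mathbb R^n\times[0,1]\to\mathbb R$ such that

$$\|g(\cdot,t)\|_{\mathcal C^a}\le1\ \text{ for all }t,\qquad \|g(x,\cdot)\|_{\mathcal C^b}\le1\ \text{ for all }x.$$

The envelope of $g$ is $F(x)=\min_tg(x,t)$. By homogeneity, the bound 1 can be replaced by any constant.

Cubes are closed and parallel to the axes, and $Q(x,\ell)$ has center $x$ and side $\ell$. The local approximation error is

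$$E_d(f,Q)=\min_{\deg P<d}\ \sup_Q|f-P|,$$

where $P$ ranges over polynomials. The $d$-th finite difference with step $v$ satisfies $|\Delta_v^df(x)|\le2^dE_d(f,Q(x,2d|v|))$, so bounds on $E_d$ imply Besov bounds (see [5]).

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on fixed parameters such as $n,a,b,d$. Dependence on the grid parameter $D$ used below is always indicated.

We use two kinds of simple functions.

*Tame functions.* A set or function is *tame* if it is semialgebraic and is described by $O(1)$ polynomials of degree $O(1)$. The coefficients are unrestricted. We use the following standard facts [3], [12]; for the last one, see also [10].

- Sets and functions defined from tame ones by a first-order formula of bounded length are tame.
- A tame subset of a line has $O(1)$ components. The boundary of a tame set is a tame null set.
- A tame function on a cube is $d$ times continuously differentiable outside a closed tame null set.
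- If the unit cube is cut into $D^n$ equal cubes, a tame null set meets $O(D^{n-1})$ of them. Hence a tame subset of measure $\mu$ meets $O(\mu D^n+D^{n-1})$ of them.

*Flat functions.* A function $W$ on a cube of side $\rho$ is *$\kappa$-flat* if it is the infimum of a family of twice continuously differentiable functions $w$ satisfying

$$|w|\le\kappa\rho^2,\qquad|\nabla w|\le\kappa\rho,\qquad\|\nabla^2w\|\le\kappa .$$

The minimum of any number of $\kappa$-flat functions is $\kappa$-flat. The envelope of any $g\in\mathcal G$ is $O(1)$-flat on the unit cube.

## III. HOW TO SPLIT THE MOTION

Let $g\in\mathcal G$, let $0<\eta\le1$ be a tolerance, and put $M=\lceil\eta^{-1/b}\rceil$. Cut the time interval into $M$ equal parts, each rescaled to $s\in[0,1]$. On the $i$-th part, replace $g$ by its Lagrange interpolant in time, of degree $\lceil b\rceil-1$, at equally spaced nodes:

$$g_i(x,s)=\sum_kL_k(s)\,g(x,t_{ik}).$$

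Put $F_i=\min_sg_i(\cdot,s)$ and $\widetilde F=\min_iF_i$. These functions are continuous, and

$$|F-\widetilde F|\lesssim M^{-b}\le\eta. \tag{2}$$

Now let $J$ be a cube of side $\rho\le1$. Write $g_i=P_i+R_i$, where $P_i$ is the Taylor polynomial in $x$ of degree $\lceil a\rceil-1$ at the center of $J$. Then $P_i$ is a polynomial of bounded degree in $(x,s)$. For a constant $c_0$, we have on $J\times[0,1]$

$$|\partial_x^\beta\partial_s^kR_i|\le c_0\,\rho^{a-|\beta|}\qquad(|\beta|\le2,\ k\le2). \tag{3}$$

The function $A_i^J=\min_sP_i(\cdot,s)$ is continuous and tame. On $J$ it satisfies $|F_i-A_i^J|\le c_0\rho^a$, and in particular it is $O(1)$.

## IV. HOW TO GROUP THE PARTS

Fix an integer $D\ge2$, and let $\ell\le h\le1$ be powers of $1/D$. Algorithm 1 cuts cubes into $D^n$ equal *sons* and attaches to each cube a list of indices. An index $i$ in the list $\mathcal L$ of a cube is *active* on a son if $F_i=\min_{k\in\mathcal L}F_k$ at some point of that son.

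The algorithm is a device of the proof, and has access to $g$. The constant $c_1$ is fixed in Lemma VI.3.

**Algorithm 1** Decomposition into sheets.

1. Cut $[0,1]^n$ into cubes of side $h$, and give each the list $\{1,\dots,M\}$.
2. While some uncut cube $J$ of side $\rho>\ell$ has a non-empty list:
   - Cut $J$ into its sons, and give them empty lists.
   - Put two indices of the list of $J$ in the same class when they are active on exactly the same sons. Choose a representative in each class.
   - For each class, with representative $j$, and each son $I$ on which the class is active:
     - Let $H$ be the set of indices $i$ of the class for which $F_i-A_j^J$ is $c_1D^2\rho^{a-2}$-flat on $I$.
     - If $H\ne\emptyset$, create on $I$ the *sheet* $A+W$, where $A=A_j^J$ and $W=\min_{i\in H}(F_i-A_j^J)$.
     - Add the other indices of the class to the list of $I$.

Two remarks:

- There are at most $2^{D^n}$ classes. So at most $2^{D^n}$ sheets are created on a cube, however large $M$ is.
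- A sheet equals $\min_{i\in H}F_i$, and only inactive indices are dropped. Hence, on each grid cube $Q$ of side $\ell$, $\widetilde F$ is the minimum of the sheets covering $Q$ and of the $F_i$ in the list of $Q$. Here a sheet *covers* $Q$ if its cube contains $Q$, and a cube that was never created has an empty list.

## V. HOW TO SWEEP A ROUGH FRONTIER

The extremal examples are corrugated bodies that translate slowly while vibrating. Let $\psi$ be a smooth function of period 8 with $\psi(u)=u^2$ on $[-2,2]$. For a large integer $M$, put $\eta=M^{-b}$, and choose $h$ with $\eta M^2\le h^a\le1$. Define

$$g(x,t)=h^a\psi\Big(\frac{x_1-ht}{h}\Big)+z(t),\qquad z(t)=\tfrac12-h^at^2+\eta\,(M^2t^2+\sin^2\pi Mt). \tag{4}$$

The $\mathcal C^a$ norm of $g$ in $x$ and its $\mathcal C^b$ norm in $t$ are $O(1)$. The epigraph of $g(\cdot,t)$ is one fixed body, translated by $ht$ horizontally and by $z(t)$ vertically.

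Put $\ell=\eta Mh^{1-a}$, so that $M\ell\le h$. Call *clusters* the intervals $[8jh,\,8jh+M\ell]$ contained in $[0,1]$, with $j$ an integer. Their number is $\asymp1/h$. On a cluster, write $x_1=8jh+hu=8jh+\ell w$, with $0\le w\le M$. Then $h^au=\eta Mw$, and completing the square with $s=Mt$ gives

$$F(x)=\Pi(x_1)+\eta\,\omega(w), \tag{5}$$

where

$$\Pi=\tfrac12+h^au^2-\eta w^2,\qquad\omega(w)=\min_{0\le s\le M}\big[(s-w)^2+\sin^2\pi s\big].$$

The function $\Pi$ is quadratic, with slope $O(1)$ on the cluster.

The last minimum is attained between the two integers surrounding $w$, so $\omega$ is the restriction of a 1-periodic function. Let $\langle w\rangle$ be the distance from $w$ to $\mathbb Z$. Since $|\sin\pi s|\ge2\langle s\rangle$,

$$\tfrac45\langle w\rangle^2\le\omega(w)\le\langle w\rangle^2. \tag{6}$$

Each cluster therefore carries $M$ teeth, of width $\ell$ and height $\asymp\eta$. We use two choices of $h$:

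1) *Spread teeth:* $h^a=\eta M^2$. Then $\ell=h/M$, $\eta=\ell^\sigma$ and $\Pi=1/2$. The clusters have total length $\asymp1$.
2) *Concentrated teeth:* $h=1$. Then $\ell=\eta M=M^{1-b}$. There is one cluster, of length $M^{2-b}$, on which $\Pi=1/2+O(M^{2-b})$.

## VI. SMOOTHNESS RESULT

For $0<r\le\infty$, put

$$\alpha(r)=\min\Big\{1+\frac1r,\ \ 2+\frac{b-2}{b-1}\Big(\frac1r-1\Big),\ \ \sigma\Big\}.$$

As a function of $1/r$, this is the broken line through $(0,1)$, $(1,2)$ and $(1/p,\sigma)$, continued by a constant.

**Theorem VI.1.** *Let $n\ge1$, $a,b>2$ and $0<r\le\infty$.*

1) *If $\alpha<\alpha(r)$, there are $d$ and $K$ such that the envelope $F$ of every $g\in\mathcal G$ satisfies*
$$\big\|E_d(F,Q(\cdot,\ell))\big\|_{L^r([0,1]^n)}\le K\ell^\alpha\qquad(0<\ell\le1).$$
2) *If $\alpha>\alpha(r)$, there are no $d$ and $K$ for which even the weaker bound $\|\Delta_v^dF\|_{L^r([0,1]^n)}\le K|v|^\alpha$ holds for all $g\in\mathcal G$ and all $v$.*

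Thus $\alpha(r)$ is the critical order for the envelopes to be bounded in the Besov space $B^\alpha_{r,\infty}$. We make no claim at $\alpha=\alpha(r)$.

Say that $F$ has an *expansion of order $\alpha$* at $x$ if $F(y)=P(y)+O(|y-x|^\alpha)$ as $y\to x$, for some polynomial $P$.

**Corollary VI.1.** *If $g\in\mathcal G$ and $2\le\alpha<\sigma$, then $F$ has an expansion of order $\alpha$ outside a set of Hausdorff dimension at most $n-p(\sigma-\alpha)$. Conversely, for some $g\in\mathcal G$ there is a set of positive measure at no point of which $F$ has an expansion of order greater than $\sigma$.*

We first establish four lemmas. The first two are standard in substance, and the third is the main step.

**Lemma VI.1.** *Let $f$ be a tame function on $[0,1]^n$ with $|f|\le1$, and let $\Lambda>0$. Cut the cube into $D^n$ equal cubes. On all but $O(D^n/\Lambda+D^{n-1})$ of them, $f$ is $d$ times continuously differentiable and $|\partial^\beta f|\le\Lambda^{|\beta|}$ for $|\beta|\le d$.*

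*Proof:* Remove a closed tame null set outside which $f$ is $d$ times continuously differentiable. Where a bound fails, there are $\beta$ and $j$ with

$$|\partial^\beta f|\le\Lambda^{|\beta|}\quad\text{and}\quad|\partial_j\partial^\beta f|>\Lambda^{|\beta|+1}.$$

These conditions define a tame set. It meets each line parallel to $e_j$ in $O(1)$ intervals, each of length at most $2/\Lambda$. So the exceptional set is tame and has measure $O(1/\Lambda)$. The last fact of Section II concludes. ■

**Lemma VI.2.** *Let $W$ be $\kappa$-flat on a cube $I$ of side $\rho$. Along any segment of $I$, the derivative of $W$ has total variation $O(\kappa\rho)$. If $I$ is cut into cubes $Q$ of side $\ell$, then*

$$\sum_QE_2(W,Q)\lesssim\kappa\ell^2(\rho/\ell)^n.$$

*Proof:* Let $x_I$ be the center of $I$. The function $U=\kappa|x-x_I|^2/2-W$ is convex and $O(\kappa\rho)$-Lipschitz, which proves the first claim.

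Extend $U$ to a convex function on $\mathbb R^n$ with the same Lipschitz constant. A cube $Q$ of center $y$ lies in the convex hull of the points $y\pm n\ell e_j$. Subtracting a supporting affine function at $y$ gives

$$E_2(U,Q)\le\sum_j\big[U(y+n\ell e_j)+U(y-n\ell e_j)-2U(y)\big].$$

Along a row of cubes parallel to $e_j$, the $j$-th terms telescope to $O(\kappa\rho\ell)$. There are $(\rho/\ell)^{n-1}$ such rows. Finally, the quadratic term contributes $O(\kappa\ell^2)$ per cube. ■

**Lemma VI.3.** *There are constants $c_1,c_2\ge1$, depending only on $n,a,b$, such that Algorithm 1 passes each index in the list of a cube to at most $c_2D^{n-1}$ of its sons.*

*Proof:* Rescale $J$ to the unit cube and divide all values by $c_0\rho^a$. Then $|F_i-A_i|\le1$, and the derivatives of $R_i$ listed in (3) are bounded by 1.

We first show that $F_i-A_i$ is $O(D^2)$-flat on all but $O(D^{n-1})$ sons. Every minimizer of $g_i(x,\cdot)$ belongs to

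$$\Sigma(x)=\{s\in[0,1]:P_i(x,s)\le A_i(x)+2\}.$$

This set is a non-empty union of $O(1)$ closed intervals, possibly reduced to points. List them in increasing order as $[u_k(x),v_k(x)]$, repeating the last one so that their number does not depend on $x$. The functions $u_k$ and $v_k$ are tame.

For $\theta\in[0,1]$, put $s_k(x,\theta)=(1-\theta)u_k(x)+\theta v_k(x)$, and expand

$$P_i(x,s_k(x,\theta))-A_i(x)=\sum_lq_{kl}(x)\,\theta^l .$$

This polynomial in $\theta$ has bounded degree and takes values in $[0,2]$ on $[0,1]$. Hence the tame functions $q_{kl}$ are $O(1)$. We have

$$F_i(x)-A_i(x)=\min_{k,\theta}\Big[\sum_lq_{kl}(x)\theta^l+R_i(x,s_k(x,\theta))\Big].$$

Apply Lemma VI.1, with $d=2$ and $\Lambda=D$, to the functions $u_k$, $v_k$ and suitably normalized $q_{kl}$. On all but $O(D^{n-1})$ sons, the chain rule shows that each bracket has size $O(1)$, gradient $O(D)$ and Hessian $O(D^2)$, uniformly in $\theta$. Since a son has side $1/D$, this is the required flatness.

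Now let $j$ be the representative of the class of $i$. Put $Z=\{|A_i-A_j|\le2\}$, and let $f$ be $A_i-A_j$ truncated to $[-2,2]$. Both are tame. Exclude the sons excluded above, those that meet the boundary of $Z$, and those that are exceptional for $f/2$ in Lemma VI.1, again with $d=2$ and $\Lambda=D$. This excludes $O(D^{n-1})$ sons in all.

Let $I$ be any other son on which $i$ is active. Then $j$ is active on $I$ too, so by continuity $F_i-F_j$ vanishes somewhere in $I$. Thus $I$ meets $Z$. As it avoids the boundary of $Z$, it lies in $Z$. Therefore

$$F_i-A_j=(F_i-A_i)+f$$

is $O(D^2)$-flat on $I$. In the original units it is $c_1D^2\rho^{a-2}$-flat for a suitable $c_1$, so $i$ is not passed to $I$. ■

**Lemma VI.4.** *For every $\xi>0$ there are $d\ge2$, $D$ and $K$ with the following property. Let $g\in\mathcal G$, let $\ell$ be a power of $1/D$, and let $\ell^\sigma\le\eta\le1$. Then the number of grid cubes $Q\subset[0,1]^n$ of side $\ell$ with $E_d(F,Q)>K\eta$ is at most*

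$$K\,\ell^{-n-\xi}\,(\ell^\sigma/\eta)^p .$$

*Proof:* Choose $D\ge2$ with $D^\xi\ge c_2$, and $d\ge\max(2,\sigma/\xi)$. In this proof constants may depend on $\xi$, $D$ and $d$. We write $X\lessapprox Y$ if $X\lesssim\ell^{-k\xi}Y$ for an absolute constant $k$. Since $\xi$ is arbitrary, a bound in this sense is enough.

With $M=\lceil\eta^{-1/b}\rceil$, the target is

$$N:=\ell^{1-n}M^{\frac{a-2}{a-1}}(\ell/\eta)^{\frac1{a-1}}\asymp\ell^{-n}(\ell^\sigma/\eta)^p.$$

If $\ell/\eta<M$, apply Lemma VI.2 to $F$ itself. The number of cubes with $E_2(F,Q)>\eta$ is $O(\ell^{2-n}/\eta)=O(N)$.

Suppose now that $M\eta\le\ell$. Since $M\eta\ge\ell^\sigma\ge\ell^a$, the number $(M\eta/\ell)^{1/(a-1)}$ lies in $[\ell,1]$. Round it up to a power $h$ of $1/D$. Then

$$\ell^{1-n}\big(M/h+h^{a-2}\ell/\eta\big)\asymp N. \tag{7}$$

Run Algorithm 1. By Lemma VI.3, the number of cubes of side $\rho=hD^{-k}$ with a non-empty list is at most

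$$Mh^{-n}(c_2D^{n-1})^k\le\ell^{-\xi}(M/h)\,\rho^{1-n}. \tag{8}$$

There are $O(\log(2/\ell))$ levels, and $O(1)$ sheets per cube. So each cube of side $\ell$ is covered by $\lessapprox1$ sheets. Writing $\rho_S$ for the side of the cube of a sheet $S$, we also obtain

$$\sum_S\rho_S^{\,n}\lessapprox1,\qquad\sum_S\rho_S^{\,n-1}\lessapprox M/h. \tag{9}$$

The part $W$ of every sheet is $O(h^{a-2})$-flat on its cube. We now discard four families of cubes $Q$ of side $\ell$, each of size $\lessapprox N$.

1) Discard $Q$ if its list is not empty. These cubes are counted by (8) and (7).

2) Discard $Q$ if $E_2(W,Q)>\eta$ for a sheet covering it. By Lemma VI.2 and (9), there are $\lessapprox h^{a-2}\ell^{2-n}/\eta$ such cubes.

3) For each sheet $A+W$, rescale its cube and apply Lemma VI.1 to a constant multiple of $A$, with $\rho_S/\ell$ in place of $D$ and $\Lambda=\eta^{1/d}\rho_S/\ell$. Discard the $O(\eta^{-1/d}(\rho_S/\ell)^{n-1})$ exceptional cubes. Since $\eta^{-1/d}\le\ell^{-\xi}$, (9) bounds their total number by $\lessapprox N$. On the other cubes, Taylor's formula gives $E_d(A,Q)\lesssim\eta$.

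On each cube still present, every covering sheet is within $O(\eta)$ of a polynomial of degree less than $d$.

4) Among these cubes, discard $Q$ if the difference $G$ of two covering sheets vanishes somewhere in $Q$ while $\mu:=\max_Q|G|>K_1\eta$. Here $K_1$ is a large constant.

We count the fourth family along lines. For a polynomial $P$ of degree less than $d$, take its mean oscillation over the segments of $Q$ parallel to $e_j$, and sum over $j$. This is a norm on such polynomials modulo constants, so it is comparable to $\operatorname{osc}_QP$. Hence, in some axis direction, a fixed proportion of the segments carry a fixed proportion of $\operatorname{osc}_QP$.

Apply this to the polynomial approximating $G$. There is a constant $c>0$ such that, if $K_1$ is large, then $\operatorname{osc}G\ge c\mu\ge\eta$ on a proportion at least $c$ of the segments of $Q$ in some axis direction.

On such a segment, the range of $G$ is an interval of length at least $c\mu$ inside $[-\mu,\mu]$. Also $\eta\le\mu\le K_2$ for a constant $K_2$. So at an interior point of the segment, $G$ takes a value in

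$$Y=\{\,jc\,2^{k-1}\eta\ :\ j,k\in\mathbb Z,\ |j|\le4/c,\ \eta\le2^k\eta\le K_2\}.$$

This set has $O(\log(2/\eta))\lessapprox1$ elements.

Fix a line parallel to an axis and not contained in a grid hyperplane. Fix also two sheets $A_1+W_1$ and $A_2+W_2$ that overlap on it, with difference $G$, and a value $y\in Y$. The grid cuts the line into segments of length $\ell$. Mark a segment if $G$ has oscillation at least $\eta$ on it and equals $y$ at one of its interior points.

The overlap splits into $O(1)$ open intervals on which the tame function $A_1-A_2$ is convex or concave. Consider one of them, say a convex one; the other case is symmetric. There the total decrease of $G'$ is at most the sum $\operatorname{Var}W_1'+\operatorname{Var}W_2'$ of the variations over that interval.

Take five successive marked segments inside this interval. The first two give a chord of $G$ of slope 0. The third contains a chord whose slope has absolute value at least $\eta/\ell$. The last two give another chord of slope 0. Whatever the sign of the middle slope, $G'$ must decrease by at least $\eta/\ell$ somewhere across the five segments. The overlap therefore contains

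$$O\big(1+(\operatorname{Var}W_1'+\operatorname{Var}W_2')\,\ell/\eta\big)$$

marked segments, where the variations are taken over the open overlap.

Now sum over pairs of sheets and over $y$. Cubes of overlapping sheets are nested, so we charge the term 1 to the smaller sheet, which is charged $\lessapprox1$ times. Each part of the variation of each $W'$ is also counted $\lessapprox1$ times. By Lemma VI.2, the total variation over all sheets on the line is $\lessapprox h^{a-2}$. So a line that meets $\nu$ sheets has $\lessapprox\nu+h^{a-2}\ell/\eta$ marked segments.

Integrate over the lines in each axis direction. By (9), the result is $\lessapprox M/h+h^{a-2}\ell/\eta$. Each cube of the fourth family contributes at least $c\,\ell^{n-1}$ to it. By (7), this family has size $\lessapprox N$.

Finally, let $Q$ be a cube that was not discarded. On $Q$, $\widetilde F$ is the minimum of the covering sheets. Let $S$ be a lowest one at the center of $Q$. Any other sheet either never meets $S$ on $Q$, and then lies above it, or stays within $K_1\eta$ of it. Thus $|\widetilde F-S|\le K_1\eta$ on $Q$, and (2) gives $E_d(F,Q)\lesssim\eta$. ■

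We can now prove the theorem.

*Proof of Theorem VI.1:* 1) Let $\ell$ be a power of $1/D$. Summing Lemma VI.4 over dyadic values of $\eta$ between $\ell^\sigma$ and 1 gives

$$\sum_Q\ell^nE_d(F,Q)^p\lesssim_\xi\ell^{\sigma p-2\xi}.$$

Lemma VI.2 gives $\sum_Q\ell^nE_d(F,Q)\lesssim\ell^2$.

Put $e(x)=E_d(F,Q(x,\ell))$. The class $\mathcal G$ is invariant under translations in $x$, so we may average these sums over translates of the grid. Since $F$ is also Lipschitz, we obtain

$$\|e\|_p\lesssim_\xi\ell^{\sigma-2\xi/p},\qquad\|e\|_1\lesssim\ell^2,\qquad\|e\|_\infty\lesssim\ell .$$

As $e$ increases with $\ell$, these bounds extend to all $\ell\le1$, with constants depending on $\xi$. Hölder's inequality interpolates between them for $p\le r\le\infty$, and gives $\|e\|_r\le\|e\|_p$ for $r<p$. It remains to take $\xi$ small.

2) By translation invariance, a bound for $\Delta^d$ implies one for $\Delta^{d+1}$. So we may assume $d\ge3$. Take the example (4) and $v=\ell e_1/2$. Inside a cluster, $\Delta_v^d$ annihilates $\Pi$. If $\langle w\rangle\le1/10$ and $w\le M-d$, then (5) and (6) give

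$$|\Delta_v^dF|=2^{d-1}\eta\,|\omega(w+\tfrac12)-\omega(w)|\gtrsim\eta.$$

Hence $\|\Delta_v^dF\|_r\gtrsim\eta\,(M\ell/h)^{1/r}$. Let $M\to\infty$. Spread teeth force $\alpha\le\sigma$, and concentrated teeth force

$$\alpha\le\frac{b+(b-2)/r}{b-1}=2+\frac{b-2}{b-1}\Big(\frac1r-1\Big).$$

Lastly, $g=(2t-1)\sin(x_1-\frac12)$ has envelope $-|\sin(x_1-\frac12)|$. For small $v$ parallel to $e_1$, its crease gives $|\Delta_v^dF|\gtrsim|v|$ on a set of measure $\gtrsim|v|$. This forces $\alpha\le1+1/r$. ■

*Proof of Corollary VI.1:* It suffices to work in $[0,1]^n$. Choose $\alpha<\alpha'<\sigma'<\sigma$, with $\alpha'$ not an integer, and apply the theorem with $r=p$ and order $\sigma'$.

For $\ell=2^{-k}$, let $X_k$ be the set where $E_d(F,Q(x,\ell))>\ell^{\alpha'}$. If a dyadic cube of side $\ell$ meets $X_k$, all its points $y$ satisfy $E_d(F,Q(y,3\ell))>\ell^{\alpha'}$. So there are $O(\ell^{-n+p(\sigma'-\alpha')})$ such cubes, and $\limsup X_k$ has Hausdorff dimension at most $n-p(\sigma'-\alpha')$.

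At any other point $x$, expand the best polynomials on the cubes $Q(x,2^{-k})$ in powers of $y-x$. Successive coefficients of degree $j$ differ by $O(2^{-k(\alpha'-j)})$. Those with $j<\alpha'$ therefore converge at this rate, and the others are $O(2^{k(j-\alpha')})$. The limits give an expansion of order $\alpha'$. Letting $\alpha'\to\alpha$ and $\sigma'\to\sigma$ proves the first claim.

For the converse, take $\eta,h,\ell$ as for spread teeth, let $0<\theta<1$, and put

$$S_{M,\theta}(x_1,t)=\eta\big[M^2\sin^2\pi(x_1/h-t)+\sin^2\pi Mt-\theta^2\big].$$

This function has period 1 in $t$, and its $\mathcal C^a$ norm in $x_1$ and $\mathcal C^b$ norm in $t$ are $O(1)$. Its minimum over $t$ is $-\theta^2\ell^\sigma$ when $x_1\in\ell\mathbb Z$. It can be negative only if $\langle x_1/h-t\rangle<\theta/(2M)$ and $\langle Mt\rangle<\theta/2$, and hence only if $\langle x_1/\ell\rangle<\theta$.

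For $j\ge1$, put $M_j=2^{j^2}$ and $\theta_j=2^{-j-3}$, with corresponding widths $\ell_j$. Let $\chi_j$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, supported in $(2^{-j},2^{1-j})$ and equal to 1 on the middle third. Set

$$g(x,t)=\sum_{j\ge1}2^{-j(b+1)}\chi_j(t)\,S_{M_j,\theta_j}(x_1,3\cdot2^jt).$$

Both norms of the $j$-th term are $O(2^{-j})$, so a constant multiple of $g$ lies in $\mathcal G$.

The envelope vanishes wherever $\langle x_1/\ell_j\rangle\ge\theta_j$ for all $j$. In the unit cube this set has measure at least $1-4\sum_j\theta_j=1/2$. On the other hand, $F\le-\ell_j^{\sigma+o(1)}$ when $x_1\in\ell_j\mathbb Z$.

Suppose that $F$ has an expansion of order $\alpha$ at a density point $x$ of its zero set. For small $\rho$, the polynomial of this expansion is $O(\rho^\alpha)$ on half of $Q(x,\rho)$, and hence on all of it by the Remez inequality. So $F(y)=O(|y-x|^\alpha)$. But there is a point $y$ within distance $\ell_j$ of $x$ with $y_1\in\ell_j\mathbb Z$. Therefore $\alpha\le\sigma$. ■

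## VII. CONVERGENCE RATE

We return to swept volumes. Let $m\ge2$ and $2<b\le a$, and fix a sufficiently large constant $K_0$. Consider the functions $\phi$ on $[-1,2]^m\times[0,1]$ such that:

- $\phi$ has $\mathcal C^b$ norm at most $K_0$, jointly in $(x,t)$;
- every $\phi(\cdot,t)$ has $\mathcal C^a$ norm at most $K_0$;
- $|\nabla_x\phi|\ge1$ wherever $\phi=0$.

This model includes $\mathcal C^a$ bodies under $\mathcal C^b$ rigid motions, as well as deformable bodies. Let $\mathcal V$ be the class of the corresponding swept volumes $V=\{x\in B_0:C(x)\le0\}$.

A *tree approximation* is a set $U\subset B_0$ together with a partition of $B_0$ into leaf-boxes, obtained by cyclic halving as in [8]. It has *local complexity* $k$ if, in each leaf, $U$ is described by the signs of at most $k$ polynomials of degree at most $k$.

**Theorem VII.1.** *Let $m\ge2$ and $2<b\le a$, and let $\gamma$ be given by (1).*

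1)  *For every $\gamma'>\gamma$ there is $k$ such that, for $0<\varepsilon\le1/2$, every $V\in\mathcal V$ has a tree approximation of local complexity $k$ with $|U\triangle V|\le\varepsilon$, depth $O(\log(1/\varepsilon))$ and $O(\varepsilon^{-\gamma'})$ leaves.*
2) *For every $k$ there is $c>0$ such that, for each small $\varepsilon$, some $V\in\mathcal V$ requires at least $c\,\varepsilon^{-\gamma}$ leaves in any tree approximation of local complexity $k$ with $|U\triangle V|\le\varepsilon$. This $V$ is swept by a rigid translation.*

In the plane, no other data structure achieves a better exponent.

**Corollary VII.1.** *For $m=2$ and $2<b\le a$, the least number of bits sufficient to describe every $V\in\mathcal V$ within an error of measure $\varepsilon$ is $\varepsilon^{-1/\sigma+o(1)}$.*

*Proof of Theorem VII.1:* Put $n=m-1$.

1) Cut $B_0$ into dyadic cubes $X$, and time into intervals $T$, all of a small fixed size. If $\phi$ has no zero on $X\times T$, then the part of $X$ swept during $T$ is all of $X$ or is empty.

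Otherwise some $\partial_j\phi$ stays away from zero on a neighborhood whose size depends only on $m$ and $K_0$. Write $x'$ for the other $n$ coordinates. By the implicit function theorem, the body is given in $X$ by $\pm x_j\ge g(x',t)$, where $g$ has bounded $\mathcal C^a$ norm in $x'$ and bounded $\mathcal C^b$ norm in $t$. After a cutoff outside the projection of $X$ and a rescaling of $T$, a constant multiple of $g$ belongs to $\mathcal G$. So $V\cap X$ is either $X$ or the union of $O(1)$ epigraphs of envelopes, restricted to $X$.

We use the classical splitting rule of Birman and Solomjak [2]. Define $r<1$ by $1/r=1+1/\gamma'$. The inequality $\gamma'>\gamma$ says exactly that

$$\frac n{\gamma'}<\min\Big\{\sigma,\ 2+\frac{b-2}{(b-1)\gamma'}\Big\}=\alpha(r).$$

Choose $\alpha$ strictly between these two numbers, so that $(\alpha+n)r>n$, and take $d$ from Theorem VI.1.

Fix a small $\delta>0$, and start from the cubes $X$. Split a cube of side $\ell$ into its $2^m$ sons if it meets the graph of one of its envelopes $F$ and $\ell^nE_d(F,Q')>\delta$, where $Q'$ is its projection on the variables of $F$. This amounts to $m$ rounds of cyclic halving.

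Since $Q'\subset Q(x',2\ell)$ for every $x'\in Q'$, Theorem VI.1 gives

$$\sum_{Q'}\ell^nE_d(F,Q')^r\lesssim\ell^{\alpha r}.$$

The graphs are Lipschitz, so each meets $O(1)$ cubes above a given $Q'$. Hence $O(\delta^{-r}\ell^{(\alpha+n)r-n})$ cubes of side $\ell$ are split. Summing over dyadic $\ell$ gives $O(\delta^{-r})$ leaves. A split requires $\ell^n\gtrsim\delta$, so the depth is $O(\log(1/\delta))$.

In each leaf, replace every envelope whose graph meets the leaf by its best polynomial approximation. The other epigraphs contain the leaf or miss it. Let $U$ be the resulting union. The error is $O(\delta)$ per leaf, and so $O(\delta^{1-r})$ in total. Since $r/(1-r)=\gamma'$, it suffices to take $\delta$ to be a small multiple of $\varepsilon^{1/(1-r)}$.

2) Take $\phi=g(x_1,t)-x_m$, with $g$ given by (4) and either choice of $h$. It satisfies our assumptions because $b\le a$, and $V=\{x\in B_0:x_m\ge F(x_1)\}$.

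Fix $y=(x_2,\dots,x_{m-1})\in[0,1]^{m-2}$ and $\lambda\in[1/20,1/10]$. Above each cluster, consider the arc $x_m=\Pi(x_1)+\lambda\eta$, which lies in $B_0$ for large $M$. Divide it into $M$ *periods* of width $\ell$. By (6), it is inside $V$ where $\langle w\rangle\le1/5$, and outside $V$ where $\langle w\rangle\ge2/5$. So if membership in $U$ is constant along a period, it is wrong over an $x_1$-length of at least $\ell/5$.

Call a leaf *large* if its longest side is at least $L\ell$, where $L$ is a constant to be chosen. Leaves have aspect ratio at most 2 and disjoint interiors, so a ball of radius $L\ell$ meets $O(1)$ large leaves. An arc has length $O(M\ell)$, and thus meets $O(1+M/L)$ large leaves.

The intersection of the arc with one leaf has $O(1)$ endpoints, and so does its intersection with the part of $U$ in that leaf, with constants depending on $k$. If $L$ and $M$ are large enough in terms of $k$, at most a quarter of the periods contain such an endpoint coming from a large leaf.

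A leaf that is not large meets $O(L)$ periods, and does so only for $y$ in a set of measure at most $(L\ell)^{m-2}$. There are $\asymp M/h$ periods for each $y$. Suppose that the tree has at most $c\,(M/h)\,\ell^{2-m}$ leaves, with $c$ small. Then, on average over $y$, at most a quarter of the periods meet a leaf that is not large.

Membership in $U$ is constant along all remaining periods. Integrating over $y$ and $\lambda$, with $dx_m=\eta\,d\lambda$, gives

$$|U\triangle V|\gtrsim(M/h)\,\ell\,\eta .$$

With spread teeth, an error below a small multiple of $\ell^\sigma$ therefore requires $\gtrsim\ell^{-(m-1)}$ leaves. With concentrated teeth, an error below a small multiple of $\ell^2$ requires $\gtrsim\ell^{-(m-2)-1/(b-1)}$ leaves. Choosing $M$ in terms of $\varepsilon$ gives the two exponents in (1). ■

*Proof of Corollary VII.1:* For $m=2$ we have $\gamma=1/\sigma$. In the construction above, the polynomials have bounded coefficients in the normalized coordinates of their leaves. Rounding these to precision $\delta$ adds an error $O(\delta)$ per leaf. Hence $O(\varepsilon^{-\gamma'}\log(1/\varepsilon))$ bits suffice, for every $\gamma'>1/\sigma$.

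For the lower bound, take spread teeth. Let $\chi$ and $\zeta$ be smooth functions with values in $[0,1]$. Suppose that $\chi$ equals 1 on $[0,1]$ and is supported in $(-1,2)$, and that $\zeta$ equals 1 at 0 and is supported in $(-1/2,1/2)$. Choose a bit $\beta_{jk}$ for each cluster $j$ and each $1\le k<M$, and subtract from (4) the function

$$\frac\eta{10}\sum_{j,k}\beta_{jk}\,\chi(x_1/h-8j)\,\zeta(Mt-k).$$

The supports are disjoint. Since $\eta\le h^a$, $\eta M^b=1$ and $1/h\le M$, the resulting swept sets belong to $\mathcal V$.

Consider the points of cluster $j$ with $|w-k|\le1/10$. If $\beta_{jk}=1$, the choice $s=k$ shows that the envelope is at most $1/2-9\eta/100$. If $\beta_{jk}=0$, it is at least $1/2$, because the perturbation vanishes for $|s-k|\le1/2$, while $(s-w)^2>1/10$ for all other $s$.

So there are $\asymp1/\ell$ free bits, and each bit on which two choices differ contributes an area $\gtrsim\ell\eta$ to the symmetric difference. The Gilbert–Varshamov bound gives $2^{c/\ell}$ choices that differ pairwise in a fixed proportion of their bits. The corresponding sets are at mutual distance $\gtrsim\eta=\ell^\sigma$. Therefore $\gtrsim\varepsilon^{-1/\sigma}$ bits are necessary. ■
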